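# Optimality-Preserving Intrinsic Motivation Can Explore Efficiently

Claude

*Autonomous unpublished manuscript*

## Abstract

Intrinsic motivation (IM) helps agents explore, but it can be hacked. Recent methods therefore convert IM into rewards that leave the optimal policies unchanged. It has been unclear whether such a reward can still drive efficient exploration. We prove that it can. We first show that a shaping rule based on the current episode is safe for Q-learning exactly when it is a difference of state potentials, so repaying IM at the end of an episode is not enough. We then present *Deposited Intrinsic Motivation* (DIM), which adds each intrinsic reward to the potential of the state where it was earned. With no other source of exploration, DIM gives greedy Q-learning $\tilde O(\sqrt K)$ regret over $K$ episodes in every finite episodic environment, with polynomial dependence on its size. State visit counts suffice. The potential must rise with familiarity: under any potential that never rises, the same learner can suffer linear regret. Finally, potentials that may depend on the learner's table attain the minimax regret rate, up to logarithmic factors, for arbitrary step sizes.

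## 1 Introduction

Agents in sparse-reward environments are commonly paid for novelty or surprise (Bellemare et al., 2016; Burda et al., 2019). These payments change the task, and an agent may learn to prefer them to the reward we care about.

Forbes et al. (2024a) addressed this with Potential-Based Intrinsic Motivation (PBIM), which pays the intrinsic reward and takes it all back on the last step of the episode. They proved that this preserves the optimal policies. They also suggested why it might help: an agent follows the intrinsic reward until it discovers that doing so gains nothing.

However, the set of optimal policies says little about what an agent will learn, or how quickly. Can a reward that preserves optimality exactly, and contains no knowledge of the task, make a simple learner explore efficiently? We answer this for tabular Q-learning, and contribute:

1. **A characterization of safe shaping.** Among rules that depend arbitrarily on the current episode, only differences of state potentials always lead Q-learning to an optimal policy (Theorem 1).

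2. **A conversion of IM into state potentials that provably explores.** With $S$ states, $A$ actions and episodes of length $H$, it gives regret $\tilde O(H\sqrt{A^3SK})$ (Theorem 2 and Corollary 1). A potential of the form $C-c/\sqrt{n_0+n(s)}$, with $n(s)$ the visit count, is enough. For the same learner, all static and decreasing potentials fail (Theorem 4).

3. **A proof that preserving optimality costs nothing in the minimax rate.** For greedy Q-learning with any step sizes, there are state potentials with regret $\tilde O(\sqrt{SAK})$ plus a term polylogarithmic in $K$ (Theorem 3).

To our knowledge, these are the first $\sqrt K$ regret bounds in which optimality-preserving shaping is the only source of exploration.

## 2 Related Work

We first review potential-based shaping and fix notation, then turn to intrinsic motivation and its guarantees.

### 2.1 Potential-Based Reward Shaping

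Let $M=(S,A,T,\gamma,R)$ be a finite episodic Markov Decision Process (MDP) with transition law $T$ and rewards $R(s,a,s')$. We also write $S$ and $A\ge2$ for the numbers of states and actions. States include the time step. They form disjoint layers $S_0=\{s_0\},S_1,\dots,S_H$, each transition advances one layer, and $S_H$ is terminal. We take $\gamma=1$. A positive discount can be absorbed by multiplying the rewards, potentials and values of layer $t$ by $\gamma^t$.

Shaping adds a term $F'$ to each reward. We say that it uses *state potentials* if, in episode $k$,
$$F'=\Phi_k(s')-\Phi_k(s),\qquad \Phi_k=0\text{ on }S_H,\tag{1}$$
where $\Phi_k$ is fixed before the episode begins. The shaping terms from $s$ onward then sum to $-\Phi_k(s)$ on every trajectory. Each episode is thus played in an MDP with exactly the optimal policies of $M$ (Ng et al., 1999; Grześ, 2017).

Wiewiora (2003) showed that a static potential amounts to initializing the value table. Devlin and Kudenko (2012) showed that a changing potential does not. Adamczyk et al. (2025) studied convergence when the potential is a multiple of the learner's own value estimate. Müller and Kudenko (2025) leave the sample efficiency of changing potentials to future work, and the survey of Bahrpeyma (2026) describes the relation between adaptation rate and learner stability as unresolved.

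Shaping with prior knowledge of the task can reduce sample complexity (Gupta et al., 2022). Optimistic initialization, which is a static potential, can reach an accuracy fixed in advance (Even-Dar and Mansour, 2001). Other results suggest limits. Potentials leave the myopic exploration gap unchanged (Dann et al., 2022), and in a large class of MDPs they change the maximum expected hitting cost by at most a factor of two (Dai and Walter, 2019).

### 2.2 Intrinsic Motivation

PBIM and its generalization to other repayment schedules (Forbes et al., 2024a,b) use potentials that depend on the trajectory. Forbes et al. (2025) found that these did not improve on unconverted IM in a hard exploration task, and moved to shaping that is not potential-based. Behboudian et al. (2022) instead fade the shaping term out. Closest in spirit to our method, Lidayan et al. (2025) show that bounded, increasing potentials on the training history eventually preserve approximate optimality. We require exact preservation in every episode, and we bound the regret of a concrete learner.

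Jin et al. (2018) proved that Q-learning is efficient with state-action count bonuses, which do not preserve optimality. We borrow the form of their step size and their $(1+1/H)$ recursion across layers. V-learning (Jin et al., 2021) uses state counts, but chooses actions with a separate bandit algorithm. Our deposits make neglected actions more attractive over time, as the recency bonus of Sutton (1990) does.

## 3 Main Results

Section 3.1 explains why we restrict attention to state potentials. Section 3.2 converts IM into that form, and Section 3.3 obtains the minimax rate. We use the following normalization, and statements about values concern reachable states.

**Assumption 1.** Rewards are nonnegative and sum to at most 1 on every possible trajectory.

Let $V^*,Q^*$ be the optimal values of $M$, and let $\Delta(s,a)=V^*(s)-Q^*(s,a)$. Along any episode,
$$W_t:=r_0+\dots+r_{t-1}+V^*(s_t)\in[0,1],\qquad \mathbb E[W_t-W_{t+1}\mid\text{past},a_t]=\Delta(s_t,a_t).\tag{2}$$
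If $\pi_k$ is the policy in episode $k$ and $\mathbb E_k$ conditions on the earlier episodes, the extrinsic regret is
$$\mathrm{Reg}(K)=\sum_{k\le K}\big(V^*(s_0)-V^{\pi_k}(s_0)\big)=\sum_{k\le K}\mathbb E_k\sum_{t<H}\Delta(s_t,a_t).$$

The learner is Q-learning with $Q_1=0$. Put $V_k(s)=\max_aQ_k(s,a)$, with $V_k=0$ on $S_H$. For each transition $(s,a,r,s')$ of episode $k$, it sets
$$Q_{k+1}(s,a)=Q_k(s,a)+\alpha\big(r+F'+V_k(s')-Q_k(s,a)\big).\tag{3}$$
It is *greedy* if it always takes a maximizer of $Q_k(s,\cdot)$, breaking ties in a fixed order. Except in Section 3.3, the step size on the $n$th visit to a state is a fixed number $\alpha_n\in(0,1]$.

We use a standard *averaging fact*. Suppose $y_{n+1}=(1-\beta_n)y_n+\beta_n(z_n+\xi_n)$, where the $\xi_n$ are bounded martingale differences and $z_n\to z$. Suppose the $\beta_n\in[0,1]$ are predictable, $\sum\beta_n=\infty$, and $\sum\beta_n^2$ is bounded. Then $y_n\to z$ almost surely. Indeed, the part of $y_n$ due to the noise tends to zero (Tsitsiklis, 1994), and the rest is a weighted average of a convergent sequence.

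### 3.1 Characterizing the Shaping Rules That Are Safe for Q-Learning

An *episodic rule* assigns a shaping reward $F'(h)$ to every sequence $h=(s_0,a_0,\dots,s_t,a_t,s_{t+1})$ through the layers. It is the same in every episode and for all $T$ and $R$.

To separate safety from exploration, let the learner act uniformly at random, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. Episodes are then independent and identically distributed. By the averaging fact and backward induction, $Q_k$ converges to the solution of
$$Q_\infty(s,a)=\mathbb E\big[r+F'+\max_bQ_\infty(s',b)\ \big|\ s_t=s,\ a_t=a\big].$$
This averaging over histories is familiar from Singh et al. (1994). Call the rule *safe* if, for all $T$ and $R$, every maximizer of $Q_\infty(s,\cdot)$ at every reachable state is an optimal action of $M$.

**Theorem 1 (Only State Potentials Are Safe).** *Suppose that each of the layers $S_1,\dots,S_{H-1}$ has at least three states. An episodic rule is safe if and only if it has the form (1) for a single function $\Phi$.*

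*Proof.* A rule of that form gives $Q_\infty=Q^*-\Phi$, so it is safe.

Conversely, take a safe rule and $R=0$. Then $Q_\infty(s,\cdot)$ is constant at every reachable $s$. Otherwise some action $b$ is not a maximizer. A small reward for $(s,b)$ alone would make $b$ the only optimal action at $s$ without making it a maximizer.

We construct $\Phi$ backward. Suppose it is defined on $S_{t+1},\dots,S_H$, and (1) holds on transitions out of those layers. The limiting value on $S_{t+1}$ is then $-\Phi$ under any dynamics.

Let $h$ be a history ending at $s\in S_t$. Make $h$ the only route to $s$, by sending every other transition in the earlier layers to a spare state. Send two distinct actions $a,b$ from $s$ to arbitrary states $x,y$. Constancy gives
$$F'(h,a,x)-\Phi(x)=F'(h,b,y)-\Phi(y).$$
Hence $F'(h,a,x)=\Phi(x)-\Psi(h)$ for some function $\Psi$. Under any dynamics, the limiting value of a state $x\in S_t$ is therefore $-\psi(x)$, where $\psi(x)=\mathbb E[\Psi(h)\mid s_t=x]$.

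It remains to show that $\Psi(h)=\Psi(h')$ whenever $h$ and $h'$ end at the same $x\in S_t$. We can then call this value $\Phi(x)$. For $t=0$ there is only one history.

*Case $t\ge2$.* Choose a history $g$ that ends at some $u\in S_{t-1}$ and shares only the state $s_0$ with $h$ and $h'$. Choose $y\in S_t\setminus\{x\}$ and $a\ne b$. In a first environment, $g$ is the only route to $u$, action $a$ leads from $u$ to $x$, and $b$ leads from $u$ to $y$. All other transitions into layers $1,\dots,t$ go to spare states that avoid $g$, $h$ and $y$. A second environment also opens the route $h$. If $g$ and $h$ start with the same action, we split that transition evenly.

In both environments, constancy at $u$ reads
$$F'(g,a,x)-\psi(x)=F'(g,b,y)-\Psi(g,b,y),$$
so $\psi(x)$ is the same in both. In the first it equals $\Psi(g,a,x)$. In the second it is a strict convex combination of that number and $\Psi(h)$. Thus $\Psi(h)=\Psi(g,a,x)$, and likewise $\Psi(h')=\Psi(g,a,x)$.

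*Case $t=1$.* Write $h=(s_0,a,x)$ and $h'=(s_0,b,x)$ with $a\neq b$. Let $a$ lead to $x$. Let $b$ lead to $x$ with probability $p$, and otherwise to some $y\neq x$. Send all other actions to a third state. Constancy at $s_0$ implies that
$$(1-p)\psi(x)=(1-p)\,\frac{\Psi(h)+p\Psi(h')}{1+p}$$
is affine in $p\in(0,1)$. This rational function therefore has no pole at $p=-1$, so $\Psi(h)=\Psi(h')$. ∎

Before the last step, PBIM leaves the intrinsic reward unchanged up to a constant. Its output for an episodic rule is therefore safe only if the input was already a difference of state potentials on those steps. This is consistent with the theorem of Forbes et al. (2024a), which concerns optimal policies rather than the limit of a learner. Section 4.1 gives an example.

### 3.2 Converting Intrinsic Motivation to State Potentials

Theorem 1 leaves us free to change the potential *between* episodes. To see what this does, set
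$$G_k(s,a)=Q_k(s,a)+\Phi_k(s),\qquad U_k(s)=V_k(s)+\Phi_k(s).$$
The tables $G_k$ and $Q_k$ have the same greedy actions. Substituting (1) into (3) gives
$$G_{k+1}(s,a)=G_k(s,a)+\mathbf 1\{(s,a)\text{ is used}\}\,\alpha\big(r+U_k(s')-G_k(s,a)\big)+\Phi_{k+1}(s)-\Phi_k(s).\tag{4}$$
This is unshaped Q-learning, except that a rise in the potential lifts all actions of the state. The quantity that acts as an intrinsic reward is thus the *increment* of the potential, divided by the step size.

This motivates DIM. Let $F_n(s)$ be the intrinsic reward earned on the $n$th visit to a nonterminal state $s$. The learner is not paid this reward. It receives only (1), and when the episode ends we set
$$\Phi_{k+1}(s)=\Phi_k(s)+\alpha_nF_n(s).\tag{5}$$
Unvisited states keep their potentials. The reward $F_n(s)$ may depend on everything observed by the end of the episode, including later actions.

For a failure probability $\delta\in(0,1)$, we choose
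$$\eta=A(H+1),\qquad\alpha_n=\frac{\eta}{\eta+n-1},\qquad L_n=\log\frac{2Sn(n+1)}{\delta},\qquad c_n=\sqrt{\alpha_nL_n/2}.\tag{6}$$
Every nonterminal state starts with potential $\phi=1+c_1/2$.

Fix an optimal action at each state $s$. Let $\rho(s)\le1$ be the length of the smallest interval containing the possible values of $r+V^*(s')$ under that action.

**Assumption 2.** $F_n(s)\ge\rho(s)c_n$ for all $s$ and $n$.

This asks the intrinsic reward to cover the noise. Where the optimal action has a deterministic outcome, any nonnegative reward qualifies. Corollary 1 enforces the assumption without knowing $\rho$.

**Theorem 2 (DIM Explores Efficiently).** *Run greedy Q-learning with (1), (5) and (6). Under Assumptions 1 and 2, with probability at least $1-\delta$, for all $K$,*
$$\mathrm{Reg}(K)\le e\Big(A\,F_{\rm tot}(K)+SA(\phi+1)+\sqrt{2KL_K}\Big),$$
*where $F_{\rm tot}(K)$ is the sum of the intrinsic rewards in the first $K$ episodes.*

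*Proof.* We show that $U_k$ is optimistic, bound its excess at one state, and then sum over the layers.

**Step 1: with probability at least $1-\delta/2$, $U_k\ge V^*$ for all $k$.**

Fix $s$ and its optimal action $a^*$, and write $\rho=\rho(s)$ and $b_n=\rho c_n$. Let $I_n$ indicate that $a^*$ is taken on visit $n$, and put
$$\xi_n=I_n\big(r+V^*(s')-V^*(s)\big).$$
Given the past and the action, $\xi_n$ has mean zero and lies in an interval of length $\rho$.

Suppose $\rho>0$. Fix $j$ and let $\theta=2L_j/b_j$. By Hoeffding's lemma,
$$\exp\Big(-\theta\sum_{i=j}^n\alpha_i\xi_i-\frac{\theta^2\rho^2}{8}\sum_{i=j}^n\alpha_i^2\Big)$$
is a supermartingale. By Ville's inequality, it stays below $e^{L_j}$ except with probability $e^{-L_j}$. For $i\ge j$ we have $c_ic_j\ge\alpha_iL_j/2$, and hence $\theta\rho^2\alpha_i/8\le b_i/2$. Outside the exceptional event, therefore,
$$\frac{b_j}{2}+\sum_{i=j}^n\alpha_i\Big(\xi_i+\frac{b_i}2\Big)\ge0\qquad\text{for all visits }n\ge j.\tag{7}$$
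If $\rho=0$, this is trivial. The failure probabilities sum to at most $\delta/2$ over all $s$ and $j$. Assume from now on that (7) always holds.

We induct backward over the layers, starting from $U_k=V^*=0$ on $S_H$. Let $Y_n$ be the value of $G(s,a^*)-V^*(s)$ after $n-1$ visits to $s$. Optimism on the next layer, (4) and Assumption 2 give
$$Y_{n+1}\ge(1-\alpha_nI_n)Y_n+\alpha_n(\xi_n+b_n),\qquad Y_1\ge b_1/2.$$
Given $n$, let $j\le n$ be the last index with $Y_j\ge b_j/2$. Then
$$Y_{j+1}\ge b_j/2+\alpha_j(\xi_j+b_j/2).$$
For $j<i\le n$ we have $Y_i<b_i/2$, so
$$Y_{i+1}\ge Y_i+\alpha_i(\xi_i+b_i/2).$$
Adding these inequalities and using (7) gives $Y_{n+1}\ge0$. Hence $U_k(s)\ge G_k(s,a^*)\ge V^*(s)$ for all $k$.

**Step 2: the excess at one state.**

Fix $s$. On its $n$th visit, write $u_n=U_k(s)$, $X_n=r+U_k(s')$ and $d_n=u_n-V^*(s)$. By Step 1, $X_n\ge0$ and $d_n\ge0$. We claim that, after any number $m$ of visits,
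$$\sum_{n\le m}(u_n-X_n)\le A\sum_{n\le m}F_n(s)+A(\phi+1)+\frac1{H+1}\sum_{n\le m}d_n.\tag{8}$$

Fix an action $a$ that is used during these visits, for the last time on visit $l\le m$. Now let $I_n$ indicate that $a$ is taken, and let $Z_n$ be $G(s,a)-V^*(s)$ just before visit $n$. Then $Z_n\le d_n$. Since the learner is greedy, equality holds when $I_n=1$. By (4),
$$I_n(u_n-X_n)=F_n(s)+\frac{Z_n-Z_{n+1}}{\alpha_n}.$$
We have $\alpha_1=1$ and $1/\alpha_n-1/\alpha_{n-1}=1/\eta$. Summation by parts gives
$$\sum_{n<l}I_n(u_n-X_n)=\sum_{n<l}F_n(s)+Z_1+\frac1\eta\sum_{n=2}^{l}Z_n-\frac{Z_l}{\alpha_l}.$$
Because $Z_l=d_l\ge0$, the last use contributes
$$u_l-X_l\le Z_l+1\le Z_l/\alpha_l+1.$$
Also $Z_1\le\phi$. The visits that use $a$ therefore contribute at most
$$\sum_{n\le m}F_n(s)+\phi+1+\frac1\eta\sum_{n\le m}d_n.$$
Summing over at most $A$ actions proves (8).

**Step 3: summing over the layers.**

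Let $D_t\geq0$ be the sum of $U_k(s_t)-V^*(s_t)$ over the first $K$ episodes, so that $D_H=0$. Let $B_t$ be the sum, over $s\in S_t$, of the first two terms on the right of (8). On each transition,
$$U_k(s_t)-r_t-U_k(s_{t+1})=(U_k-V^*)(s_t)-(U_k-V^*)(s_{t+1})+W^k_t-W^k_{t+1},$$
where $W^k$ is the process (2) in episode $k$. Summing (8) over $S_t$ thus gives
$$\frac{H}{H+1}D_t-D_{t+1}+\sum_{k\le K}(W_t^k-W_{t+1}^k)\le B_t.$$
Multiply by $w_t=(1+1/H)^{t+1}\in[1,e]$ and sum over $t<H$. The terms in $D$ telescope to $D_0\ge0$, leaving
$$\sum_{k\le K}\Gamma_k\le e\big(AF_{\rm tot}(K)+SA(\phi+1)\big),\qquad \Gamma_k:=\sum_{t<H}w_t(W^k_t-W^k_{t+1}).$$
By (2), $\mathbb E_k\Gamma_k$ is at least the regret of episode $k$. Moreover,
$$\Gamma_k=w_0W^k_0+\sum_{t=1}^{H-1}(w_t-w_{t-1})W^k_t-w_{H-1}W^k_H\in[-e,e].$$
The Azuma–Hoeffding inequality gives $\sum_{k\le K}(\mathbb E_k\Gamma_k-\Gamma_k)\le e\sqrt{2KL_K}$, except with probability $e^{-L_K}$. These probabilities sum to at most $\delta/2$ over all $K$. ∎

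We can now convert any intrinsic reward, however badly it is chosen.

**Corollary 1 (Arbitrary IM).** *Fix $\kappa\ge1$. Clip an arbitrary intrinsic reward to $[c_n,\kappa c_n]$, and apply (5) and (6).*

*(i) With probability at least $1-\delta$, the greedy learner satisfies $\mathrm{Reg}(K)\le9\kappa H\sqrt{A^3SKL_K}$ for all $K$.*

*(ii) The potentials are uniformly bounded and increase to a limit $\Phi_\infty$. If the learner instead takes each action with probability at least some $\varepsilon>0$ on every visit, then $Q_k\to Q^*-\Phi_\infty$ almost surely.*

*Proof.* (i) Assumption 2 holds because $\rho\le1$. Since $\alpha_n\le\eta/n$, a state visited $m$ times contributes at most $\kappa\sqrt{2\eta mL_K}$ to $F_{\rm tot}$. There are $HK$ visits in all, so Cauchy–Schwarz gives
$$F_{\rm tot}(K)\le2\kappa H\sqrt{ASKL_K}.$$
If $K\ge SA$, substitute this in Theorem 2 and use $SA\le\sqrt{SAK}$, together with $S,A,L_K\ge2$. If $K<SA$, use $\mathrm{Reg}(K)\le K\le\sqrt{SAK}$.

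(ii) The series $\sum\alpha_nc_n$ converges, which gives the first claim. For the second, the step sizes applied to each reachable pair almost surely sum to infinity. Suppose inductively that $U_k\to V^*$ on the next layer. The target in (3) is
$$\big[Q^*(s,a)-\Phi_k(s)+(U_k-V^*)(s')\big]+\big[r+V^*(s')-Q^*(s,a)\big].$$
The first bracket converges to $Q^*(s,a)-\Phi_\infty(s)$, and the second is a bounded martingale difference. The averaging fact completes the induction. ∎

With $\kappa=1$, the potential depends only on state visit counts. It uses no rewards, model or value estimates. In our normalization, the bound of Jin et al. (2018) for Hoeffding bonuses is $\tilde O(H\sqrt{SAK})$, and ours is larger by a factor of $A$.

For a known budget $K$, there is a simple closed form. With $n(s)$ the number of earlier visits, take
$$\Phi(s)=C-\nu(s),\qquad \nu(s)=\frac{\sqrt{2\eta^3L_K}}{\sqrt{\eta-1+n(s)}},\tag{9}$$
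where $C$ makes the initial potential equal to $\phi$. By the mean value theorem and $\eta\geq4$, the implied $F_n$ lies between $\sqrt{\alpha_nL_K/2}$ and twice that number. The proof of (i) therefore applies at $K$ with $\kappa=2$.

Equation (9) shows how the method works. The agent is *charged* the novelty $\nu$ of a state on arrival, and refunded on departure. These amounts cancel within each episode. However, the table at that state still reflects the larger refunds of earlier episodes, so going there looks profitable. The gap shrinks at the rate of a confidence bound. This is a precise version of the suggestion of Forbes et al. (2024a) that an agent can benefit from being slow to learn that its intrinsic reward is worthless.

### 3.3 Attaining the Minimax Rate With Arbitrary Step Sizes

DIM prescribes the step sizes and does not attain the best possible rate. Both restrictions disappear if the potential may depend on the learner's table and on an empirical model.

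In this section the learner is greedy. Its step sizes are arbitrary numbers in $(0,1]$, fixed for each pair before each episode and known to the shaping rule. Choosing $\Phi_k=U-V_k$ lets us prescribe any function $U_k=U$ that vanishes on $S_H$. The entry that is used then changes by
$$\alpha\big(r+U(s')-U(s)\big).\tag{10}$$
This lets us promote or demote the greedy action. X. Zhang et al. (2021) use that idea to teach Q-learners with unrestricted rewards.

Suppose a deterministic target policy $\bar\pi_k$ is chosen before each episode, and is constant on each of at most $J$ consecutive blocks of episodes. A *deviation* is a visit on which the learner does not take the target action.

**Lemma 1 (Steering).** *There are state potentials under which at most $SAJ$ deviations occur. For a constant step size $\alpha$, there are state potentials with $|\Phi_k|\le2H+8\alpha HJ$ under which at most $13HSAJ$ deviations occur.*

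*Proof.* Choose $U$ backward over the layers, and let $B$ be the largest $|U|$ on the next layer. If the greedy action at $s$ is the target, put $U(s)=-B-1$. By (10), its entry rises. Otherwise put
$$U(s)=B+2+\frac{\max_aQ_k(s,a)-\min_aQ_k(s,a)}{\alpha},$$
where $\alpha$ is the step size of the greedy action. When used, that action's entry becomes strictly the smallest. Each state therefore has at most $A-1$ deviations per block.

For constant $\alpha$, let $\beta=4H\alpha$. At $s\in S_t$, put $U(s)=-2(H-t)$ if the greedy action is the target and leads the second-largest entry by at most $\beta$. Otherwise put $U(s)=2(H-t)$. By (10), the entry rises in the first case and falls in the second, by an amount in $[\alpha,\beta]$. Once the target is greedy, it remains so for the rest of the block.

Let $q$ be the second-largest entry at $s$, counted with multiplicity. All entries stay in $[q-\beta,q+2\beta]$. Indeed, a rise leaves a lead of at most $2\beta$, and a fall below $q$ leaves all entries in an interval of length $\beta$. The target's entry does not move until it is greedy. Before then, each other action can be used at most $3\beta/\alpha+1\le13H$ times in the block.

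Finally, $q$ never increases and changes only at deviations. If a block starts with $q=q_0$, all entries, including the target's, are at least $q_0-\beta$. A deviation then leaves all entries at least $q_0-2\beta$. Thus $q$ falls by at most $2\beta$ per block. It follows that $|V_k|\le2\beta J$, which bounds $\Phi_k=U-V_k$ as claimed. ∎

**Theorem 3 (Minimax Regret With State Potentials).** *Fix $K$ and let $L=3\log(2SAK)$. For greedy Q-learning with arbitrary step sizes, there is a rule for choosing state potentials, using only past experience and the learner's table and step sizes, such that in every MDP satisfying Assumption 1,*
$$\mathbb E\,\mathrm{Reg}(K)=O\big(L\sqrt{SAK}+HS^2A^2L^2\big).$$
*For a constant step size $\alpha$, the potentials can be taken to satisfy $|\Phi_k|\le2H+8\alpha HSAL$.*

*Proof.* Lemma 2 in the Appendix gives target policies with $J\le SAL$. Under them, the expected regret is $O(L\sqrt{SAK}+HS^2AL^2)$ plus a constant times the expected number of deviations. Apply Lemma 1. ∎

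The leading term is optimal up to logarithms. For $S'$ states per layer and per-step rewards in $[0,1]$, Domingues et al. (2021) prove a worst-case lower bound of $\Omega(\sqrt{H^3S'AK})$ for all algorithms. It holds when $S'$ exceeds an absolute constant, $H$ is at least of order $\log S'$, and $K$ is large. Dividing the rewards by $H$ turns it into $\Omega(\sqrt{SAK})$.

## 4 Analytical Demonstration

Three small environments separate DIM from repayment, from unshaped learning, and from other potentials.

### 4.1 A Two-Step Environment

At the start, one action earns extrinsic reward 1 and no intrinsic reward. The other earns only an intrinsic reward of 2. Both lead to the same state, where PBIM takes its repayment on the last step.

Both actions bootstrap from the same value, so the repayment affects them equally in the limit. The learner of Section 3.1 ends up preferring the wrong action by a margin of 1. Subtracting a constant from the intrinsic rewards does not change this margin. With the same intrinsic reward clipped and deposited, Corollary 1(ii) gives the right action.

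### 4.2 Combination Lock

Each layer after the first has one state on the correct path and one off it. A single action sequence earns reward 1, and all others earn nothing.

An unshaped learner's table remains zero until it finds this sequence. Averaging over sequences shows that, for some lock, $\varepsilon$-greedy Q-learning finds it within $K$ episodes with probability at most $KA^{-H}$. Under Corollary 1 with $\kappa=1$, the average regret falls below $1/2$ after $\tilde O(H^3A^3)$ episodes. The gain is exponential in $H$.

### 4.3 Two-Armed Bandit

Optimistic initialization can also open a deterministic lock. A noisy environment shows why the potential must rise. Take $H=1$ and two actions with Bernoulli rewards, represented by two terminal states. The step sizes (6) become $\alpha_k=4/(k+3)$.

**Theorem 4 (The Potential Must Rise).** *For this greedy learner, consider any rule that chooses potentials from past experience and always satisfies $\Phi_{k+1}\le\Phi_k$. There is a two-armed bandit with unequal means in which, with probability at least $2/5$, the better action is taken only finitely often. On that event, the regret is linear.*

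*Proof.* First give both actions mean $1/2$. The centered rewards $\xi_k=\pm1/2$ are then independent and symmetric. Consider the two numbers $G_k(s_0,a)-1/2$. Let $Z_k$ be their sum, $\mu_k$ their minimum, and $\ell_k$ their absolute difference. By (4), the larger is updated, and then both fall by the same nonnegative amount. In particular, $\mu_k$ never increases.

The larger number is at least $Z_k/2$, so $Z_{k+1}\le(1-\alpha_k/2)Z_k+\alpha_k\xi_k$. Iterating gives
$$(k+2)(k+3)Z_{k+1}\le6Z_1+4\sum_{i\le k}(i+2)\xi_i.$$
By the central limit theorem and Kolmogorov's zero-one law, the right side has limit inferior $-\infty$ almost surely. Hence, for some random $\epsilon>0$, we have $\mu_k\le-\epsilon$ for all large $k$.

For such $k$, the signed lead of the chosen action after its update is
$$(1-\alpha_k)\ell_k+\alpha_k(\xi_k-\mu_k)\ \ge\ (1-\alpha_k)\ell_k+\alpha_k(\xi_k+\epsilon).\tag{11}$$
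The absolute value of the left side is $\ell_{k+1}$. Comparison with the averaging recursion gives $\liminf\ell_k\ge\epsilon$. The right side of (11) is then eventually positive, so the learner almost surely stops switching.

Some fixed action $b$ is therefore used finitely often with probability at least $1/2$. Choose $m$ so that it is used at most $m$ times with probability at least $0.45$. Now raise its mean to $1/2+\theta$, where $\theta>0$ is small enough that $(1-2\theta)^m\ge0.9$. Every finite history with at most $m$ uses of $b$ retains at least $0.9$ of its probability. Letting the length of the history grow, $b$ is still used at most $m$ times with probability at least $2/5$. ∎

#### 4.3.1 Discussion

Theorem 4 covers every static potential. It also covers the natural choice of a decaying novelty score as the potential. That choice pays $\nu(s')-\nu(s)$, a clipped variant of which is used by NovelD (T. Zhang et al., 2021). Equation (9) has the opposite sign. Equation (4) explains the difference: a potential that decays with each visit acts as a negative intrinsic reward.

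## 5 Conclusion

Rewards that preserve the optimal policies in every episode can make greedy Q-learning explore efficiently. Dependence on the current trajectory is unsafe for Q-learning, but a state potential that rises between episodes is enough for $\sqrt K$ regret. With access to the learner's table, state potentials attain the minimax rate.

Our results concern tabular Q-learning on time-indexed states, and we report no experiments. Theorem 1 does not cover agents with memory, such as the recurrent agent of Forbes et al. (2024a). Theorems 2 and 4 use step sizes indexed by state visits. The rule in Theorem 3 is model-based, and we bound its potentials only for constant step sizes. It remains open whether a potential based on counts alone can remove the extra factor of $A$, and whether DIM helps under function approximation.

## References

- Adamczyk, J., Makarenko, V., Tiomkin, S., and Kulkarni, R. (2025). Bootstrapped reward shaping. *AAAI*.
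- Audibert, J.-Y., Munos, R., and Szepesvári, C. (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science* 410.
- Bahrpeyma, F. (2026). A unified framework for dynamic reward shaping in reinforcement learning. arXiv:2608.08158.
- Behboudian, P., et al. (2022). Policy invariant explicit shaping: an efficient alternative to reward shaping. *Neural Computing and Applications* 34.
- Bellemare, M., et al. (2016). Unifying count-based exploration and intrinsic motivation. *NeurIPS*.
- Burda, Y., Edwards, H., Storkey, A., and Klimov, O. (2019). Exploration by random network distillation. *ICLR*.
- Dai, F., and Walter, M. (2019). Maximum expected hitting cost of a Markov decision process and informativeness of rewards. *NeurIPS*.
- Dann, C., et al. (2022). Guarantees for epsilon-greedy reinforcement learning with function approximation. *ICML*.
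- Devlin, S., and Kudenko, D. (2012). Dynamic potential-based reward shaping. *AAMAS*.
- Domingues, O., Ménard, P., Kaufmann, E., and Valko, M. (2021). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*.
- Even-Dar, E., and Mansour, Y. (2001). Convergence of optimistic and incremental Q-learning. *NeurIPS*.
- Forbes, G., et al. (2024a). Potential-based reward shaping for intrinsic motivation. *AAMAS*. arXiv:2402.07411.
- Forbes, G., et al. (2024b). Potential-based intrinsic motivation: preserving optimality with complex, non-Markovian shaping rewards. arXiv:2410.12197.
- Forbes, G., et al. (2025). Action-dependent optimality-preserving reward shaping. *ICML*.
- Grześ, M. (2017). Reward shaping in episodic reinforcement learning. *AAMAS*.
- Gupta, A., et al. (2022). Unpacking reward shaping: understanding the benefits of reward engineering on sample complexity. *NeurIPS*.
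- Jin, C., Allen-Zhu, Z., Bubeck, S., and Jordan, M. (2018). Is Q-learning provably efficient? *NeurIPS*.
- Jin, C., Liu, Q., Wang, Y., and Yu, T. (2021). V-learning: a simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555.
- Lidayan, A., Dennis, M., and Russell, S. (2025). BAMDP shaping: a unified framework for intrinsic motivation and reward shaping. *ICLR*.
- Müller, H., and Kudenko, D. (2025). Improving the effectiveness of potential-based reward shaping in reinforcement learning. arXiv:2502.01307.
- Ng, A., Harada, D., and Russell, S. (1999). Policy invariance under reward transformations. *ICML*.
- Singh, S., Jaakkola, T., and Jordan, M. (1994). Learning without state-estimation in partially observable Markovian decision processes. *ICML*.
- Sutton, R. (1990). Integrated architectures for learning, planning, and reacting based on approximating dynamic programming. *ICML*.
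- Tsitsiklis, J. (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16.
- Wiewiora, E. (2003). Potential-based shaping and Q-value initialization are equivalent. *JAIR* 19.
- Zhang, T., et al. (2021). NovelD: a simple yet effective exploration criterion. *NeurIPS*.
- Zhang, X., Bharti, S., Ma, Y., Singla, A., and Zhu, X. (2021). The sample complexity of teaching by reinforcement on Q-learning. *AAAI*.
- Zhang, Z., Ji, X., and Du, S. (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*.

## Appendix: Target Policies for Theorem 3

We use the monotone bonus and doubling ideas of Z. Zhang et al. (2021). We include a proof because our data come from a learner that sometimes deviates from the target.

**Lemma 2.** *There are target policies, computed from past experience and constant on at most $SAL$ blocks, such that any learner using a deterministic Markov policy in each episode satisfies*
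$$\mathbb E\,\mathrm{Reg}(K)=O\big(L\sqrt{SAK}+HS^2AL^2+\mathbb E[\text{number of deviations}]\big).$$

*Proof.* **Construction.** For a pair $(s,a)$, let $n$ be the largest power of two not exceeding its visit count. Let $\hat T$ be the empirical law of its first $n$ successors. Write $Tx$ and $\hat Tx$ for the true and empirical means of a function $x$ of the successor. Define
$$B(x)=\inf_{0<\lambda\le1/4}\Big\{\hat Tx+\lambda\operatorname{Var}_{\hat T}(x)+\frac{2L}{\lambda n}\Big\}.$$
Starting from $\bar V=0$ on $S_H$, set
$$\bar Q(s,a)=\min\{1,B(R(s,a,\cdot)+\bar V)\},\qquad\bar V(s)=\max_a\bar Q(s,a).$$
For an unvisited pair, set $\bar Q=1$ and use $n=1$ in the bounds below. Only observed rewards are needed. The target policy is greedy for $\bar Q$. It changes only when a count reaches a power of two, so there are at most $1+SA(1+\log_2K)\le SAL$ blocks.

**Concentration.** Let $x^*=R(s,a,\cdot)+V^*$, which lies in $[0,1]$ on the possible successors. For a fixed pair and a fixed $n$, the empirical Bernstein inequality (Audibert et al., 2009, Theorem 1) gives
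$$|\hat Tx^*-Tx^*|\le\sqrt{2\operatorname{Var}_{\hat T}(x^*)L/n}+3L/n,\tag{12}$$
except with probability $3e^{-L}$. Bernstein's inequality gives
$$\hat T(y)\le T(y)+\sqrt{2T(y)L/n}+L/n\le(1+1/H)T(y)+2HL/n\tag{13}$$
for all successors $y$, except with probability $Se^{-L}$.

By a union bound, both hold for all pairs and all powers of two up to $K$, except with probability $1/K$. Episodes whose estimates violate them contribute at most 1 to the expected regret. Consider any other episode.

**Optimism.** The expression defining $B$ has partial derivatives $\hat T(y)\big(1+2\lambda(x(y)-\hat Tx)\big)$. These are nonnegative when $x$ takes values in $[0,2]$, so $B$ is monotone there. For $v\ge0$ and $0<\lambda\le1/4$,
$$\lambda v+\frac{2L}{\lambda n}\ge\sqrt{2vL/n}+6L/n.$$
Thus (12) gives $B(x^*)\ge Q^*(s,a)$. Backward induction shows that $d:=\bar V-V^*$ takes values in $[0,1]$.

**One step.** Optimizing over $\lambda$ gives
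$$B(x)\le\hat Tx+\sqrt{8\operatorname{Var}_{\hat T}(x)L/n}+16L/n.$$
Put $\sigma^2=\operatorname{Var}_T(x^*)$ and $\zeta=HSL/n$. Applying (13) to $d$ and to $(x^*-Tx^*)^2$ gives
$$\hat Td\le(1+1/H)Td+2\zeta,\qquad \operatorname{Var}_{\hat T}(x^*)\le2\sigma^2+2\zeta.$$
Since $d^2\le d$, it follows that $\operatorname{Var}_{\hat T}(x^*+d)\le4\sigma^2+4Td+8\zeta$. Combine these bounds with (12) and $\sqrt{(Td)L/n}\le Td/H+\zeta$. For an absolute constant $C\geq1$, we obtain
$$\bar Q(s,a)-Q^*(s,a)\le(1+C/H)Td+C\big(\sigma\sqrt{L/n}+\zeta\big).$$
This also holds for unvisited pairs, where $\zeta\ge1$.

For the action taken, $d(s)+\Delta(s,a)=\bar V(s)-Q^*(s,a)$. This equals $\bar Q(s,a)-Q^*(s,a)$ unless the visit is a deviation, in which case it is at most 1. Weight step $t$ by $(1+C/H)^t$ and take expectations. The terms in $d$ telescope to $d(s_0)\ge0$, so the regret of the episode is at most
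$$e^C\,\mathbb E_k\sum_{t<H}\Big(C\sigma_t\sqrt{L/n_t}+\frac{CHSL}{n_t}+\mathbf 1\{\text{deviation at }t\}\Big).\tag{14}$$

**Summation.** By (2),
$$\mathbb E[(1-W_{t+1})^2\mid\text{past},a_t]=(1-W_t+\Delta(s_t,a_t))^2+\sigma_t^2\ge(1-W_t)^2+\sigma_t^2.$$
Hence $\mathbb E_k\sum_t\sigma_t^2\le1$.

After its first visit, a pair is visited at most $2^j$ times with $n=2^j$. Therefore
$$\sum_{k,t}1/n_t\le SA(2+\log_2K)\le SAL.$$
By Cauchy–Schwarz, $\mathbb E\sum_{k,t}\sigma_t\sqrt{L/n_t}\le L\sqrt{SAK}$. Summing (14) over the episodes proves the lemma. ∎
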